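# Symbol based W- and V-cycle convergence for circulant saddle point problems with one suitably damped Jacobi step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolten, Donatelli, Ferrari and Furci studied a multigrid method for saddle point systems with circulant blocks, which applies Notay's transformation on every level and smooths with one damped Jacobi step. They proved two-grid convergence on each level and left the V-cycle open.

We prove bounds for complete cycles that do not depend on the number of levels, still with one smoothing step. The dimension is arbitrary and the coupling block may be rectangular. We assume that the symbols of the leading block and of the Schur complement behave like even powers of $|\theta|$, that the prolongations are of B-spline type and of sufficient order, and that coarsening continues down to one grid point.

If the pressure has its own, sufficiently small, relaxation parameter, the W-cycle is a uniform contraction. So is the V-cycle, provided this parameter is halved from level to level when the Schur symbol has no zero. With one common parameter the W-cycle can diverge although the two-grid hypotheses hold. Finally, if the lower right block has a definite symbol and an explicit condition on the transformation holds, the original one-parameter V-cycle converges uniformly for a sufficiently small parameter on the coarse levels. We verify this condition for the periodic elasticity example of those authors.

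## 1. Introduction

Discretizations of the Stokes equations and of mixed elasticity lead to matrices

$$\mathcal A=\begin{bmatrix}A&B^H\\ B&-C\end{bmatrix},\qquad A\ge0,\quad C\ge0. \tag{1}$$

Notay [10, 11] showed that, after a block triangular transformation, such systems can be treated by a two-grid method with point smoothing. Bolten, Donatelli, Ferrari and Furci [2] expressed his conditions through the symbols when the blocks are scalar unilevel circulants. They repeated the transformation on the coarse grids and proved *level independence*: on each level, the two-grid iteration with one Jacobi step has spectral radius below one. They regard this as ensuring a robust W-cycle, and they list V-cycle convergence as open. The two-grid analysis is extended to multilevel block circulants in [3].

These results do not bound the recursive method, because the coarse grid corrections are oblique and only their spectral effect is controlled. Bounds for complete cycles on Stokes-type systems usually require sufficiently many smoothing steps [4, 6], or Schwarz smoothers and special discretizations [7]. Norm estimates for nonsymmetric two-grid methods are given in [14]. The V-cycle theory of [9] is built on coarse grid corrections that are orthogonal in the chosen inner product. We know of no earlier uniform bound for the cycles of [2] with one Jacobi step.

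We work under hypotheses (H1)–(H3) below and coarsen down to one grid point. The hypotheses admit all the symbols of the multilevel theorem of [2], as well as periodic Stokes systems in any dimension. They are more restrictive than [2] on the prolongations. We prove three results.

- Level independence does not imply convergence of the one-step W-cycle (Proposition 1).
- Both cycles are uniform contractions once the pressure is damped separately and strongly enough (Theorem 2). The velocity parameter may be anywhere in the usual Jacobi range, uniformly away from its endpoints. For the V-cycle, the pressure parameter is halved from level to level if the Schur symbol has no zero.
- If the symbol of $C$ is positive definite, the unmodified V-cycle of [2] converges uniformly under an explicit condition on the transformation, for a small enough relaxation parameter on the coarse levels (Theorem 3). The condition holds for the periodic elasticity problem tested in [2], with the transformation used there.

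Several tools are classical: McCormick's V-cycle argument [8], and the Jackson, Bernstein and strengthened Cauchy–Schwarz inequalities of multilevel theory [12, 13]. Letting the pressure move slowly relative to the velocity is familiar from inexact Uzawa methods [5]. The main new device is a norm whose weights change during the cycle, in the spirit of averaging for periodic differential equations. It allows a smoothing step to increase some error components, as long as other steps of the same cycle compensate.

Section 2 fixes the notation. Section 3 describes the method and gives the divergent example. Section 4 collects estimates that are uniform in the level. Sections 5 and 6 contain the two convergence theorems, each followed by examples, and Section 7 lists open questions. The Fourier estimates are proved in the Appendix.

## 2. Notation and definitions

For a Hermitian positive definite $X$, let $(v,v')_X=v'^HXv$, with norm $\|\cdot\|_X$. The spectral radius is $\rho(\cdot)$. If $T$ is self-adjoint and nonnegative for the inner product in use, we write $|v|_T^2=(Tv,v)$.

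Let $d\ge1$, $n=2^L$ and $n_\ell=2^{L-\ell}$. A vector-valued function $v$ on $\mathbb Z_n^d$ has coefficients $\hat v(\theta)$ in the orthonormal Fourier basis, where $\theta\in\frac{2\pi}n\mathbb Z^d\cap(-\pi,\pi]^d$. For $v$ of mean zero and real $t$, put

$$\|v\|_{(t)}^2=\sum_{\theta\ne0}|\theta|^{2t}|\hat v(\theta)|^2 .$$

**Definition 1.** The circulant matrix $X=\mathcal C_n(f_X)$ with matrix-valued symbol $f_X$ maps $\hat v(\theta)$ to $f_X(\theta)\hat v(\theta)$. If $f_X$ is a square trigonometric polynomial, $D_X$ is the diagonal matrix formed from the diagonal of the mean of $f_X$.

Thus $D_X$ is the diagonal of $X$ once the grid size exceeds the degree of $f_X$. This is the convention of the symbol formulas in [2].

We write $x\lesssim y$ or $x=O(y)$ for a bound up to a constant, and $x\simeq y$ for two-sided bounds. The letter $c$ denotes a small positive constant. No constant depends on $L$ or on the level. In Sections 4 and 5, constants depend only on $d$, the block sizes, the degrees of the symbols, and the exponents and constants in (H1)–(H3).

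## 3. Multigrid methods

### 3.1. The hierarchy and level independence

The blocks of (1) are circulants generated by trigonometric polynomials $f_A,f_B,f_C$ of sizes $r\times r$, $r'\times r$ and $r'\times r'$, with $f_A,f_C\ge0$.

**(H1)** There are integers $a\ge1$ and $s\ge0$ such that, on $[-\pi,\pi]^d\setminus\{0\}$,

$$f_A\simeq|\theta|^{2a}I,\qquad f_S:=f_C+f_Bf_A^{-1}f_B^H\simeq|\theta|^{2s}I .$$

Let $K_{n_\ell}$ be downsampling by two in every direction. The prolongations are $P_{A,\ell}=2^{d/2}\mathcal C_{n_\ell}(\varphi_AI)K_{n_\ell}^T$ and $P_{C,\ell}=2^{d/2}\mathcal C_{n_\ell}(\varphi_CI)K_{n_\ell}^T$. Their scaling does not affect the iteration.

**(H2)** The scalar trigonometric polynomials $\varphi_A,\varphi_C$ satisfy

$$|\varphi_A(\theta)|=\prod_i|\cos(\theta_i/2)|^{m_A},\qquad |\varphi_C(\theta)|=\prod_i|\cos(\theta_i/2)|^{m_C},$$

with integer orders $m_A\ge2a$ and $m_C\ge\max(2s,s+2)$.

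Order two is multilinear interpolation. The inequality $m_A\ge2a$ is the usual V-cycle condition for $A$ alone [1].

Put $\mathcal A_0=\mathcal A$, $J=\operatorname{diag}(I,-I)$, $\mathcal P_\ell=\operatorname{diag}(P_{A,\ell},P_{C,\ell})$, and

$$\mathcal U_\ell=\begin{bmatrix}I&-\alpha_\ell D_{A_\ell}^{-1}B_\ell^H\\0&I\end{bmatrix},\qquad \hat{\mathcal A}_\ell=J\mathcal U_\ell^H\mathcal A_\ell\mathcal U_\ell,\qquad \mathcal A_{\ell+1}=\mathcal P_\ell^HJ\hat{\mathcal A}_\ell\mathcal P_\ell . \tag{2}$$

Here $A_\ell,B_\ell,C_\ell$ are the blocks of $\mathcal A_\ell$, as in (1). The diagonal blocks of $\hat{\mathcal A}_\ell$ are $A_\ell$ and $\hat C_\ell$, and

$$\begin{aligned}\hat C_\ell&=C_\ell+B_\ell(2\alpha_\ell D_{A_\ell}^{-1}-\alpha_\ell^2D_{A_\ell}^{-1}A_\ell D_{A_\ell}^{-1})B_\ell^H,& C_{\ell+1}&=P_{C,\ell}^H\hat C_\ell P_{C,\ell},\\ B_{\ell+1}&=P_{C,\ell}^HB_\ell(I-\alpha_\ell D_{A_\ell}^{-1}A_\ell)P_{A,\ell},& A_{\ell+1}&=P_{A,\ell}^HA_\ell P_{A,\ell}.\end{aligned}\tag{3}$$

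This is the hierarchy of [2]. All its blocks are circulant, with symbols independent of $n$. Let $\lambda_\ell=\sup_\theta\lambda_{\max}(D_{A_\ell}^{-1}f_{A_\ell}(\theta))$.

**(H3)** There is $\delta>0$ with $\delta\le\alpha_\ell\lambda_\ell\le2-\delta$ for all $\ell$.

A cycle on level $\ell$ restricts the residual with $J(\mathcal P_\ell\mathcal U_{\ell+1})^HJ$, performs $\gamma$ cycles for $\hat{\mathcal A}_{\ell+1}$ from a zero initial guess, and prolongates with $\mathcal P_\ell\mathcal U_{\ell+1}$. It ends with one Jacobi step

$$\hat x\leftarrow\hat x+\operatorname{diag}\big(\omega_\ell D_{A_\ell}^{-1},\ \tau_\ell D_{\hat C_\ell}^{-1}\big)(\hat b-\hat{\mathcal A}_\ell\hat x). \tag{4}$$

The V-cycle has $\gamma=1$ and the W-cycle has $\gamma=2$. On the one-point grid $\ell=L$ the pseudoinverse is applied. The smoother of [2] is the case $\tau_\ell=\omega_\ell$.

**Theorem 1** ([2, Theorems 2 and 3]). *Let $d=r=r'=1$ and $\alpha_\ell=1/\lambda_\ell$. Suppose that $f_A$ and $f_B$ vanish exactly at $0$, and that $|f_B|^2/f_A$, $|\varphi_A(\cdot+\pi)|^2/f_A$ and $|\varphi_C(\cdot+\pi)|^2/f_{\hat C_0}$ are bounded. Suppose that $|\varphi(\theta)|^2+|\varphi'(\theta+\pi)|^2>0$ for all $\theta$ and all $\varphi,\varphi'\in\{\varphi_A,\varphi_C\}$. If*

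$$0<\tau_\ell=\omega_\ell<2\min\Big(\alpha_\ell(2-\alpha_\ell\lambda_\ell),\ \Big[\sup_{\theta\neq0}\lambda_{\max}\big(D_{\hat C_\ell}^{-1}(f_{C_\ell}+f_{B_\ell}f_{A_\ell}^{-1}f_{B_\ell}^H)\big)\Big]^{-1}\Big), \tag{5}$$

*then the two-grid iteration on level $\ell$ has spectral radius below one, modulo the kernel.*

We recall this theorem only for comparison. Its symbols satisfy (H1), since $f_A$ and $f_S$ are then analytic, nonnegative, and positive away from $0$.

### 3.2. The cycles in Schur complement coordinates

By (H1), $f_A(0)=0$ and $f_B(0)=0$. By (H2), both $\varphi_A$ and $\varphi_C$ vanish on $\{0,\pi\}^d\setminus\{0\}$. Hence every operation above preserves both the constant vectors and the vectors of mean zero. On constants, every $\mathcal A_\ell$ acts as $\operatorname{diag}(0,-f_C(0))$, so one cycle maps a constant error into $\ker\mathcal A$. **From now on all vectors have mean zero.**

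Put $S=C+BA^{-1}B^H$ and $Z=A^{-1}B^H$. Velocities carry the $A$-inner product and pressures the $S$-inner product, and $*$ denotes the corresponding adjoint. Then $\|Z\|\le1$. We describe an error $x=(u,p)$ by the coordinates $(w,p)$ with $w=u+Zp$. We have

$$x^H\mathcal Ax=\|w\|_A^2-\|p\|_S^2,\qquad\text{and we set}\qquad\|x\|^2=\|w\|_A^2+\|p\|_S^2 . \tag{6}$$

The last quantity is within a factor $3$ of $\|u\|_A^2+\|p\|_S^2$. Let $\mathbf P_{A,\ell}=P_{A,0}\cdots P_{A,\ell-1}$, define $\mathbf P_{C,\ell}$ likewise, and put

$$M_\ell=\mathbf P_{A,\ell}D_{A_\ell}^{-1}\mathbf P_{A,\ell}^HA,\qquad N_\ell=\mathbf P_{C,\ell}D_{\hat C_\ell}^{-1}\mathbf P_{C,\ell}^HS,$$

$$F_{-1}=I,\qquad F_\ell=(I-\alpha_\ell M_\ell)F_{\ell-1},\qquad G_\ell=F_\ell Z .$$

The operators $M_\ell$ and $N_\ell$ are self-adjoint and nonnegative, and $\|M_\ell\|\le\lambda_\ell$. Lemma 3 shows that $D_{\hat C_\ell}$ is invertible.

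**Lemma 1.** *For $p=\mathbf P_{C,\ell}z$,*

$$B_\ell^Hz=\mathbf P_{A,\ell}^HAF_{\ell-1}Zp,\qquad z^H\hat C_\ell z=\|p\|^2-\|G_\ell p\|^2 . \tag{7}$$

*The step (4) on level $\ell$ acts on the fine grid error as*

$$\mathcal S_\ell=I-\omega_\ell\begin{bmatrix}M_\ell&0\\0&0\end{bmatrix}-\tau_\ell U_\ell,\qquad U_\ell=\begin{bmatrix}G_\ell\\ I\end{bmatrix}N_\ell\begin{bmatrix}-G_\ell^*&I\end{bmatrix}. \tag{8}$$

*The error operator of the cycle is $E_0$, where $E_L=I$ and $E_\ell=\mathcal S_\ell E_{\ell+1}^\gamma$.*

We write $E_V$ for $E_0$ when $\gamma=1$, and $E_W$ when $\gamma=2$.

*Proof.* Let $\mathcal I_\ell=\mathcal U_0\mathcal P_0\cdots\mathcal P_{\ell-1}\mathcal U_\ell$, so that $\hat{\mathcal A}_\ell=J\mathcal I_\ell^H\mathcal A\mathcal I_\ell$. We claim that $\mathcal I_\ell(y,z)$ has coordinates $(\mathbf P_{A,\ell}y+G_\ell p,\ p)$.

By induction, the same product without its last factor $\mathcal U_\ell$ gives $(\mathbf P_{A,\ell}y+F_{\ell-1}Zp,\ p)$. The first block of $\mathcal Ax$ is $Aw$, which yields the formula for $B_\ell^Hz$. The factor $\mathcal U_\ell$ therefore adds $-\alpha_\ell M_\ell F_{\ell-1}Zp$ to $w$. This proves the claim, and (6) gives the formula for $\hat C_\ell$.

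At any moment of the cycle, let $x$ be the fine grid error obtained by prolongating all pending corrections. Since the hierarchy is of Galerkin type, the residual on the current level $\ell$ is

$$J\mathcal I_\ell^H\mathcal Ax=\big(\mathbf P_{A,\ell}^HAw,\ \mathbf P_{C,\ell}^HS(p-G_\ell^*w)\big).$$

Inserting this in (4) and applying $\mathcal I_\ell$ gives (8). The recursion lists the steps in their order of execution. ∎

### 3.3. Level independence does not imply W-cycle convergence

**Proposition 1.** *There are symbols satisfying (H1), (H2) and the hypotheses of Theorem 1, with $\alpha_\ell=1/\lambda_\ell$, that have the following property. Let $L\ge2$, and let $\omega_0=\tau_0=\omega_1=\tau_1=\omega$ be any value satisfying (5) on level $0$. Then $\rho(E_W)>1$, whatever the relaxation parameters on the other levels.*

*Proof.* Take $\varphi_A=\varphi_C=\varphi=(1+\cos\theta)/2$ and

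$$f_A=2-2\cos\theta,\qquad f_C=0,\qquad f_B=\sin^{2N}\theta+\epsilon(2-\cos\theta-e^{2\mathrm i\theta}).$$

For $\epsilon>0$, the symbol $f_B$ has a simple zero at $0$ and positive real part elsewhere. All hypotheses hold, with $a=1$, $s=0$, $f_{A_\ell}=4^{-\ell}f_A$ and $\alpha_\ell=1/2$. Put

$$\nu_0=f_S(\pi/2)/D_{\hat C_0},\qquad\nu_1=f_S(\pi/2)/(2D_{\hat C_1}).$$

For $\epsilon=0$, formula (3) gives $f_{\hat C_0}(\theta)=h_0(\theta)\sin^{4N}\theta$ and $f_{\hat C_1}(2\theta)=h_1(\theta)\sin^{4N}\theta$, where $h_0=(1+\varphi)/4$ and

$$h_1(\theta)=(\varphi^2h_0)(\theta)+(\varphi^2h_0)(\theta+\pi)+4h_0(2\theta)\big(\varphi^3(\theta)+\varphi^3(\theta+\pi)\big)^2 .$$

At $\pm\pi/2$ we have $h_0=3/8$ and $h_1=1/4$. Let $I_N\to0$ be the mean of $\sin^{4N}\theta$. As $N\to\infty$, we get $\nu_0\sim4/(3I_N)$ and $\nu_1\sim1/I_N$. Fix $N$, and then $\epsilon>0$, such that $300<\nu_1<\frac45\nu_0$.

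Let $v_j=\cos(\pi j/2)$. Since $f_B(\pm\pi/2)=1+3\epsilon$ and $C=0$, the vector $Zv$ is a positive multiple of $v$, and $\|Zv\|_A=\|v\|_S$. Moreover,

$$M_0v=v,\quad M_1v=2v,\quad N_0v=\nu_0v,\quad N_1v=\nu_1v,\quad M_\ell v=N_\ell v=0\ \ (\ell\ge2).$$

So $F_0v=v/2$, $F_1v=0$, and the span of $(v,0)$ and $(0,v)$ is invariant. Put $t=\omega\nu_0$, $\sigma=\omega\nu_1$, $k_1=(1-2\omega)^2$ and $k_2=(1-\sigma)^2$. In the normalized basis, $E_W$ acts on this span as

$$E=\begin{bmatrix}1-\omega+t/4&-t/2\\ t/2&1-t\end{bmatrix}\begin{bmatrix}k_1&0\\0&k_2\end{bmatrix}.$$

Hence

$$\det(I-E)=\big(1-k_1(1-\omega)\big)(1-k_2+k_2t)-\tfrac14k_1t(1-k_2).$$

Condition (5) gives $t<2$, so $\sigma<8/5$. Therefore $k_1\ge\frac12$, $0\le1-k_1(1-\omega)\le5\omega$, and $\frac25\sigma\le1-k_2\le2\sigma$. It follows that

$$\det(I-E)\le t\sigma\,(10/\nu_0+5/\nu_1-1/20)<0 .$$

Thus $E$ has a real eigenvalue larger than one. ∎

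## 4. Level independent estimates for circulant blocks

We begin with a single circulant $H$ with Hermitian symbol $f_H\simeq|\theta|^{2b}I$, where $b\ge0$ is an integer. Take a prolongation as in (H2) of order $m\ge\max(2b,b+1)$, with products $\mathbf P_\ell$. Let $V_\ell$ be the image under $\mathbf P_\ell$ of the vectors of mean zero, so that $V_L=\{0\}$.

We use the $H$-inner product. Let $\Theta_k$ be the orthogonal projection onto $V_k\ominus V_{k+1}$, for $0\le k<L$. Let $\|v\|_{[t]}$ be the $H$-norm of the vector with coefficients $|\theta|^t\hat v(\theta)$. Then $\|v\|_{[t]}\simeq\|v\|_{(b+t)}$, and the norms $[t]$ and $[-t]$ are dual. Finally, let $T_\ell=\mathbf P_\ell D_\ell^{-1}\mathbf P_\ell^HH$, where $D_\ell\simeq4^{-\ell b}I$ is diagonal and translation invariant. Note that $T_\ell\Theta_k=\Theta_kT_\ell=0$ for $k<\ell$.

**Lemma 2.** *Put $\bar t=m-b-\frac12$. For fixed exponents in the stated ranges:*

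*(a) $\|\mathbf P_\ell y\|_{(t)}\simeq2^{-\ell t}\|y\|_{(t)}$ for $t<m-\frac12$. Hence $\|v\|_{[t]}\lesssim2^{\ell(t'-t)}\|v\|_{[t']}$ for $v\in V_\ell$ and $t'\le t<\bar t$.*

*(b) $\|\Theta_kv\|_{[t]}\lesssim2^{-kt}\|\Theta_kv\|$ and $\|\Theta_kv\|\lesssim2^{-kt}\|v\|_{[-t]}$ for $b-m\le t<\bar t$.*

*(c) $\|\Theta_\ell v\|\lesssim|v|_{T_\ell}\lesssim2^{\ell t}\|v\|_{[t]}$ for $-\frac14\le t\le b$.*

*(d) $\|T_\ell v\|_{[t]}\lesssim\|v\|_{[t]}$ for $|t|\le\frac14$.*

The proof is in the Appendix. Parts (b) and (d), with $t=\pm\frac14$, give

$$\|\Theta_jT_\ell\Theta_k\|\lesssim2^{-|j-k|/4}. \tag{9}$$

If $b\ge1$, parts (b) and (c) and duality give

$$\|T_\ell^{1/2}\Theta_k\|\lesssim2^{-(k-\ell)/4},\qquad\|T_\ell v\|_{[t]}\lesssim2^{-\ell t}|v|_{T_\ell}\quad(|t|\le\tfrac14). \tag{10}$$

From here on (H1)–(H3) are assumed. The next lemma shows that these estimates apply to $(H,T_\ell)=(A,M_\ell)$ and to $(H,T_\ell)=(S,N_\ell)$. We write $\Theta_k$ and $[t]$ in both cases, and use them componentwise on pairs. Since $Z$ is circulant, $\|Zp\|_{[t]}\le\|p\|_{[t]}$.

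**Lemma 3.** *The degrees of the symbols in (3) are bounded independently of $\ell$. Moreover, $\lambda_\ell\simeq1$, $D_{A_\ell}\simeq4^{-\ell a}I$ and $D_{\hat C_\ell}\simeq4^{-\ell s}I$.*

*Proof.* The degrees are treated as in [2]. Let $z_0$ bound the degrees of $f_A,f_B,f_C,\varphi_A,\varphi_C$ in each variable. A Galerkin product turns degree $z$ into degree at most $(z+2z_0)/2$. By induction, $f_{A_\ell}$, $f_{B_\ell}$ and $f_{\hat C_\ell}$ have degrees at most $2z_0$, $4z_0$ and $10z_0$.

A nonnegative trigonometric polynomial $f_X$ of bounded degree and size satisfies $f_X\lesssim D_X$. Indeed, the Fourier coefficients of each diagonal entry are bounded by its mean, and the diagonal entries control the others. Hence $1\le\lambda_\ell\lesssim1$.

Lemma 2(a) gives $f_{A_\ell}(\xi)\simeq4^{-\ell a}|\xi|^{2a}I$. Together with (7), it also gives $0\le f_{\hat C_\ell}\lesssim4^{-\ell s}I$. These bounds hold at the nonzero grid frequencies for every $n$, hence everywhere. In particular, Lemma 2 applies to $M_\ell$.

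It remains to bound $D_{\hat C_\ell}$ from below. Let $z$ be any level-$\ell$ mode of frequency $(\pi,\dots,\pi)$, and put $p=\mathbf P_{C,\ell}z$ and $g=Zp$. The frequencies of $g$ satisfy $2^\ell\theta\equiv(\pi,\dots,\pi)$, and $M_0,\dots,M_\ell$ preserve this property. The frequencies present in $V_{\ell+1}$ satisfy $2^{\ell+1}\theta\not\equiv0$. Hence $F_\ell g\perp V_{\ell+1}$.

For $j\le\ell$, (H3) and Lemma 2(c) give

$$\|F_{j-1}g\|^2-\|F_jg\|^2\gtrsim|F_{j-1}g|_{M_j}^2\ge|F_jg|_{M_j}^2\gtrsim\|\Theta_jF_jg\|^2=\|\Theta_jF_\ell g\|^2 .$$

Summing over $j$ yields $(1+c)\|F_\ell g\|^2\le\|g\|^2\le\|p\|^2$. By (7), $z^H\hat C_\ell z\gtrsim\|p\|^2\simeq4^{-\ell s}\|z\|_2^2$. Since $f_{\hat C_\ell}\lesssim D_{\hat C_\ell}$, the lower bound follows. ∎

We use two profiles on $\mathbb Z$:

$$\chi_W(i)=\min(1,2^{3i/4}),\qquad\chi_V(i)=2^{-|i|/10}.$$

**Lemma 4.** *For every velocity $g$ and $|t|\le\frac14$,*

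$$|F_{j-1}g|_{M_j}\lesssim2^j\|g\|_{[1]},\qquad\|(F_\ell-I)g\|_{[t]}\lesssim2^{\ell(1-t)}\|g\|_{[1]} . \tag{11}$$

*With $\chi=\chi_W$, and also with $\chi=\chi_V$ if $s\ge1$,*

$$\|\Theta_jU_\ell\Theta_k\|\lesssim\chi(j-\ell)\,\chi(k-\ell)\,2^{-|j-k|/10}. \tag{12}$$

*Proof.* We have $F_jg-g=(I-\alpha_jM_j)(F_{j-1}g-g)-\alpha_jM_jg$ and $\|I-\alpha_jM_j\|\le1$. By Lemma 2(c), $\|M_jg\|\lesssim|g|_{M_j}\lesssim2^j\|g\|_{[1]}$. Hence $\|F_jg-g\|\lesssim2^j\|g\|_{[1]}$, which gives the first bound in (11). The second follows from the first, from (10), and from

$$F_\ell-I=-\sum_{j\le\ell}\alpha_jM_jF_{j-1}. \tag{13}$$

Now let $p=\Theta_kp$ with $k\ge\ell$, and put $g=Zp$. Since $m_C\ge s+2$, Lemma 2(b) gives $\|g\|_{[1]}\lesssim2^{-k}\|p\|$. For $j\le k$, use $\Theta_jF_\ell=\Theta_jF_{\min(j,\ell)}$ to obtain

$$\|\Theta_jG_\ell p\|\le\|\Theta_jg\|+\|(F_{\min(j,\ell)}-I)g\|\lesssim2^j\|g\|_{[1]}\lesssim2^{j-k}\|p\| .$$

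For $j>k$, Lemma 2(b) and (11) give

$$\|\Theta_jG_\ell p\|\lesssim2^{-j/4}\|F_\ell g\|_{[-1/4]}\lesssim2^{-j/4}(2^{k/4}+2^{5\ell/4-k})\|p\|\lesssim2^{-(j-k)/4}\|p\| .$$

In both cases $\|\Theta_jG_\ell\Theta_k\|\lesssim\chi_W(j-\ell)2^{-|j-k|/4}$ for $k\ge\ell$. The identity obeys the same bound. By (8),

$$\|\Theta_jU_\ell\Theta_k\|\lesssim\chi_W(j-\ell)\chi_W(k-\ell)\sum_{i,i'\ge\ell}2^{-|j-i|/4}\,\|\Theta_iN_\ell\Theta_{i'}\|\,2^{-|i'-k|/4}.$$

By (9), the sum is $O\big((1+|j-k|)^22^{-|j-k|/4}\big)$. This proves (12) for $\chi_W$. If $s\ge1$, then (10) applies to $N_\ell$, and the sum is $O(2^{-|j-\ell|/5-|k-\ell|/5})$. This proves (12) for $\chi_V$. ∎

## 5. Multigrid analysis with two relaxation parameters

In this section the velocity parameters are subject only to

$$\delta\le\omega_\ell\lambda_\ell\le2-\delta . \tag{14}$$

Let $\chi$ be one of the two profiles, such that (12) holds, and put $X_\ell=\sum_k\chi(k-\ell)\Theta_k$.

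A *weight* is a real family $\beta=(\beta_k^w,\beta_k^p)_{0\le k<L}$. It is *$\Lambda$-regular* if

$$|\beta_j^\sigma-\beta_k^{\sigma'}|\le\Lambda(1+|j-k|)\qquad\text{for all }j,k\text{ and all }\sigma,\sigma'\in\{w,p\}.$$

For $\tau>0$, let $\Gamma_\beta$ multiply $\Theta_kw$ by $e^{\tau\beta_k^w}$ and $\Theta_kp$ by $e^{\tau\beta_k^p}$.

**Lemma 5.** *There are constants $c_1,c_2>0$, independent of $\Lambda$ and $\tau$, with the following property. Let $\Lambda\ge1$, let $\tau_\ell=\tau\le1/(100\Lambda)$, and let $\beta$ be $\Lambda$-regular. Then, with $y=\Gamma_\beta x=(w,p)$,*

$$\|\Gamma_\beta\mathcal S_\ell x\|^2\le\|y\|^2-2c_1\|\Theta_\ell w\|^2-2c_1\tau\|\Theta_\ell p\|^2+c_2\tau\|X_\ell w\|^2+c_2\Lambda^2\tau^2\|X_\ell y\|^2 . \tag{15}$$

*Proof.* We drop the subscripts of $M,N,G,U,X,\Gamma$ and $\omega$. Put $\varepsilon=\tau\Lambda$, $\mu=|w|_M$ and $\xi=\|Xy\|$. By (10), $\mu\lesssim\xi$. After multiplying $\Gamma$ by a scalar we may assume $\beta_\ell^w=0$. Regularity and $\varepsilon\le1/100$ give

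$$\big|e^{\tau(\beta_j^\sigma-\beta_k^{\sigma'})}-1\big|\lesssim\varepsilon\,2^{|j-k|/20}. \tag{16}$$

For the velocity part, put $R_\pm=(\Gamma^{\pm1}-I)M^{1/2}$. Then $\Theta_jR_\pm=0$ for $j<\ell$. For $j\ge\ell$, (10) and (16) give $\|\Theta_jR_\pm\|\lesssim\varepsilon2^{-(j-\ell)/5}$. So $\|R_\pm\|\lesssim\varepsilon$ and $\|R_\pm^*w\|\lesssim\varepsilon\xi$. Since

$$\Gamma M\Gamma^{-1}=(M^{1/2}+R_+)(M^{1/2}+R_-^*),$$

the vector $z=\Gamma M\Gamma^{-1}w-Mw$ satisfies

$$\|z\|\lesssim\varepsilon\xi,\qquad|(z,w)|\lesssim\varepsilon\mu\xi+\varepsilon^2\xi^2 .$$

For the pressure part, (12), (16) and the Schur test give

$$\|X^{-1}UX^{-1}\|\lesssim1,\qquad\|X^{-1}(\Gamma U\Gamma^{-1}-U)X^{-1}\|\lesssim\varepsilon .$$

By (8), $\operatorname{Re}(Uy,y)=|p|_N^2-|G^*w|_N^2$. Applying this identity to $(w,0)$ shows that $|G^*w|_N^2\lesssim\|Xw\|^2$.

Now $\Gamma\mathcal S_\ell x=(w-\omega Mw,\ p)-\zeta$, where $\zeta=(\omega z,0)+\tau\Gamma U\Gamma^{-1}y$ and $\|\zeta\|\lesssim\varepsilon\xi$. By (14), $\|w-\omega Mw\|^2\le\|w\|^2-c\mu^2$. Expanding the square gives

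$$\|\Gamma\mathcal S_\ell x\|^2\le\|y\|^2-c\mu^2-2\tau|p|_N^2+O\big(\tau\|Xw\|^2+\varepsilon\mu\xi+\varepsilon^2\xi^2\big).$$

The mixed term is at most $\frac c2\mu^2+O(\varepsilon^2\xi^2)$. Lemma 2(c), applied to $\mu$ and $|p|_N$, completes the proof. ∎

A single step thus gains on the components of its own level and may lose on all the others. The next theorem shows that the gains prevail over a complete cycle.

**Theorem 2.** *Assume (H1)–(H3) and (14), and consider the cycles of Section 3.1 with one Jacobi step. There are $c,\tau_*>0$, independent of $L$, such that the following holds for $0<\tau\le\tau_*$ in the norm (6).*

1. *If $\tau_\ell=\tau$ for all $\ell$, then $\|E_W\|\le1-c\tau$.*
2. *If $s\ge1$ and $\tau_\ell=\tau$ for all $\ell$, then $\|E_V\|\le1-c\tau$.*
3. *If $s=0$ and $\tau_\ell=2^{-\ell}\tau$, then $\|E_V\|\le1-c\tau$.*

*Proof.* We prove items 1 and 2 together, taking $(\gamma,\chi)=(2,\chi_W)$ and $(1,\chi_V)$ respectively. In both cases

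$$\Sigma=\sum_{i\in\mathbb Z}\gamma^{-i}\chi(i)^2<\infty .$$

*The gain of one step.* Put $\kappa=c_1+c_2\Sigma$ and $\eta=\min(c_2,\,c_1/(4\Sigma))$. Choose $i_0\ge0$ with $c_2\sum_{i>i_0}\gamma^{-i}\chi(i)^2\le c_1/4$. Define

$$g^w(i)=\kappa\mathbf 1_{i=0}-c_2\chi(i)^2,\qquad g^p(i)=\begin{cases}c_1\mathbf 1_{i=0}-\eta\chi(i)^2,&i\le i_0,\\-c_2\chi(i)^2,&i>i_0.\end{cases}$$

Let $g_\ell$ be the weight with entries $g^\sigma(k-\ell)$. By the choice of $\kappa$, $\eta$ and $i_0$,

$$\sum_{\ell=0}^{L-1}\gamma^\ell g^\sigma(k-\ell)\ge\gamma^kc_1/2\ge c_1/2\qquad(0\le k<L,\ \sigma\in\{w,p\}). \tag{17}$$

If $\gamma=1$, both $g^\sigma$ are summable. If $\gamma=2$, both differ from the same step function $-c_2\mathbf 1_{i>0}$ by a summable sequence. Hence there is $\Lambda\ge1$, independent of $L$, with

$$\sum_\ell|g^\sigma(j-\ell)-g^{\sigma'}(k-\ell)|\le\Lambda(1+|j-k|).$$

So every weight of the form $\text{const}+\sum_\ell\vartheta_\ell g_\ell$ with $|\vartheta_\ell|\le1$ is $\Lambda$-regular.

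Now take $\tau$ so small that $100\Lambda\tau\le1$, $\Lambda^2\tau\le1$, $\kappa\tau\le c_1$ and $c_2\Lambda^2\tau\le2\eta$. On the right of (15), the squared norm of component $(k,\sigma)$ of $y$ then has a coefficient at most

$$1-2\tau g^\sigma(k-\ell)\le e^{-2\tau g^\sigma(k-\ell)}.$$

Thus, for every $\Lambda$-regular $\beta$,

$$\|\Gamma_\beta\mathcal S_\ell x\|\le\|\Gamma_{\beta-g_\ell}x\| . \tag{18}$$

*The complete cycle.* One cycle contains $\gamma^\ell$ steps on level $\ell$. Assign the time $i\gamma^{-\ell}$ to the $i$-th of them. By the recursion $E_\ell=\mathcal S_\ell E_{\ell+1}^\gamma$, these times are nondecreasing in the order of execution.

Let $t$ run from $0$ to $1$, and let $\nu_\ell$ count the level-$\ell$ steps performed so far. Then $|\nu_\ell-\gamma^\ell t|\le1$ at every moment, including between steps that share the same time. Consequently the weight

$$\beta=\frac{c_1t}2+\sum_\ell(\nu_\ell-\gamma^\ell t)\,g_\ell$$

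is always $\Lambda$-regular.

We follow $\|\Gamma_\beta x\|$, where $x$ is the current error. While $t$ advances between steps, $x$ is fixed, and by (17) no entry of $\beta$ increases. At a step on level $\ell$, the weight changes by $g_\ell$, and (18) applies. So $\|\Gamma_\beta x\|$ never increases.

At the start $\beta=0$. At the end all entries of $\beta$ equal $c_1/2$. Hence $\|E_0\|\le e^{-c_1\tau/2}$, which proves items 1 and 2.

*Item 3.* Let $E_A=(I-\omega_0M_0)\cdots(I-\omega_{L-1}M_{L-1})$. The factors applied before level $\ell$ leave $\Theta_\ell w$ unchanged. As in [8], (14) and Lemma 2(c) then give

$$\|w\|^2-\|E_Aw\|^2\gtrsim\sum_\ell\|\Theta_\ell w\|^2=\|w\|^2 .$$

Expand $E_V=\mathcal S_0\cdots\mathcal S_{L-1}$ in the terms $\tau_\ell U_\ell$. Since $\|U_\ell\|\lesssim1$, $\|I-\omega_\ell M_\ell\|\le1$ and $\sum\tau_\ell\le2\tau$, we obtain

$$E_V=\begin{bmatrix}E_A+O(\tau)&O(\tau)\\O(\tau)&I-\sum_\ell\tau_\ell N_\ell+O(\tau^2)\end{bmatrix}.$$

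Because $s=0$, we have $N_0=D_{\hat C_0}^{-1}S\gtrsim I$. For small $\tau$, the diagonal blocks therefore have norms at most $1-c$ and $1-c\tau$. The $2\times2$ matrix of these norm bounds has norm at most $1-c\tau+O(\tau^2)$, which gives the claim. ∎

### 5.1. Examples: Stokes and elasticity

The periodic staggered discretization of the Stokes equations has

$$f_A=\sum_i(2-2\cos\theta_i)\,I_d,\qquad f_B=(1-e^{\mathrm i\theta_1},\dots,1-e^{\mathrm i\theta_d}),\qquad f_C=0 .$$

Here $f_S=1$, so items 1 and 3 of Theorem 2 apply with multilinear interpolation.

The elasticity example of [2] is

$$f_A=2-2\cos\theta,\qquad f_B=1-e^{\mathrm i\theta},\qquad f_C=\tfrac{2\varrho}3(2+\cos\theta). \tag{19}$$

Rescaling the pressure does not change the iteration, and $\frac23\le f_S/(1+\varrho)\le2$. So items 1 and 3 hold with linear interpolation, and the constants are also independent of $\varrho\ge0$.

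By Lemma 3, a V-cycle costs $O(n^d)$ operations. A W-cycle costs $O(n^d)$ for $d\ge2$ and $O(n\log n)$ for $d=1$.

## 6. The V-cycle with one relaxation parameter

We return to the smoother of [2], with $\tau_\ell=\omega_\ell$. We assume that $f_C(\theta)$ is positive definite for all $\theta$, so that $s=0$. For $j\le\ell$, define

$$\kappa_{j\ell}=\alpha_j\sup_n\big\|D_{A_j}^{-1/2}B_j^HP_{C,j}\cdots P_{C,\ell-1}D_{\hat C_\ell}^{-1/2}\big\|_2 .$$

These numbers can be computed from the symbols. Our condition on the transformation is

$$\bar\kappa:=\sum_{i\ge0}\ \sup_{j\ge\ell_0}\kappa_{j,j+i}<1\qquad\text{for some }\ell_0 . \tag{20}$$

**Lemma 6.** *Let $W_\ell=G_\ell-Z$. Then*

$$|W_\ell^*v|_{N_\ell}\le\sum_{j\le\ell}\kappa_{j\ell}\,|v|_{M_j},\qquad\kappa_{j\ell}\lesssim\alpha_j2^{j-\ell},$$

*with a constant independent of $\delta$. In particular, (20) holds whenever $\sup_\ell\alpha_\ell$ is small enough.*

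*Proof.* Let $p=\mathbf P_{C,\ell}z$ with $\|z\|_{D_{\hat C_\ell}}=1$. By (7), $\kappa_{j\ell}$ is the supremum of $\alpha_j|F_{j-1}Zp|_{M_j}$ over such $z$ and over $n$. Also, $|W_\ell^*v|_{N_\ell}$ is the supremum over such $z$ of $|(v,W_\ell p)_A|$. The first bound now follows from (13) and the Cauchy–Schwarz inequality.

By (3), $\hat C_\ell\ge\mathbf P_{C,\ell}^HC\mathbf P_{C,\ell}\gtrsim I$. Hence $\|z\|_2\lesssim1$, and Lemma 2(a) gives $\|p\|_{[1]}\lesssim2^{-\ell}$. The second bound follows from (11), whose proof used only $0<\alpha_j\lambda_j\le2$. ∎

**Theorem 3.** *Assume (H1)–(H3), $f_C>0$ everywhere, and (20). Let $\tau_0=\omega_0$ be any value satisfying (5) on level $0$, and let $\tau_\ell=\omega_\ell=\omega$ for $\ell\ge1$. There are $c,c',\omega_*>0$, independent of $L$, such that for $0<\omega\le\omega_*$,*

$$\|E_V^k\|\le c'(1-c\omega)^k\qquad(k\ge1).$$

*In particular, $\rho(E_V)\le1-c\omega$.*

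*Proof.* Constants may now also depend on the symbols, $\alpha_0$, $\omega_0$, $\ell_0$ and $\bar\kappa$.

*Step 1: new coordinates.* Put $q=p-C^{-1}Bu$ and $\tilde A=A+B^HC^{-1}B$. The symbol of $\tilde A$ is $\simeq|\theta|^{2a}I$. We write $x=(u,q)$.

Throughout this proof, inner products, norms and projections $\Theta_k$ of such pairs refer to $H=\tilde A$ and $H=C$, and $X_\ell$ is formed with $\chi_V$. The operator $W_\ell^*$ and the seminorms $|\cdot|_{M_\ell}$, $|\cdot|_{N_\ell}$ keep their earlier meaning. Each new norm $[t]$ is equivalent to the old one.

Lemma 2 applies to $T_\ell=\mathbf P_{C,\ell}D_{\hat C_\ell}^{-1}\mathbf P_{C,\ell}^HC$. Since $S(p-Z^*w)=Cq$, formula (8) becomes

$$\mathcal S_\ell x=(u,\ q-\omega_\ell T_\ell q)+\omega_\ell Y_\ell x, \tag{21}$$

where

$$Y_\ell x=\big(h,\ N_\ell W_\ell^*w-C^{-1}Bh\big),\qquad h=-M_\ell w+W_\ell(N_\ell W_\ell^*w-T_\ell q).$$

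If $q=0$, then $w=v:=A^{-1}\tilde Au$. Therefore

$$\big(Y_\ell(u,0),(u,0)\big)=-|v|_{M_\ell}^2+|W_\ell^*v|_{N_\ell}^2 . \tag{22}$$

Consider the following bound for an operator $R$:

$$\|Ry\|_{[t]}\lesssim2^{\ell(t'-t)}\|y\|_{[t']}\qquad(|t|,|t'|\le\tfrac14).$$

It holds for $M_\ell$, by (10) and Lemma 2(c). It holds for $W_\ell$ restricted to the range of $\mathbf P_{C,\ell}$, by (11) and Lemma 2(a). By Lemma 2(d) it holds for $W_\ell N_\ell$ and $W_\ell T_\ell$, and by duality for $N_\ell W_\ell^*$. Hence it holds for $Y_\ell$.

Lemma 2(b) now gives $\|\Theta_jY_\ell\Theta_k\|\lesssim2^{-|j-\ell|/4-|k-\ell|/4}$. With (9), this yields

$$\|X_\ell^{-1}Y_\ell X_\ell^{-1}\|\lesssim1,\qquad\|X_\ell T_\ell X_\ell^{-1}\|\lesssim1 . \tag{23}$$

*Step 2: the coarse levels.* Put $E'=\mathcal S_1\cdots\mathcal S_{L-1}$. Let $x^L=x$ and $x^\ell=\mathcal S_\ell x^{\ell+1}$ for $\ell\ge1$. For $\ell\geq0$ let $\xi_\ell=\|X_\ell x^{\ell+1}\|$.

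For $i>\ell$ we have $\|X_\ell X_i\|\le2^{-(i-\ell)/10}$ and $X_\ell T_i=2^{-(i-\ell)/10}X_iT_i$. So (21) and (23) give

$$\|X_\ell(x^{\ell+1}-x)\|\lesssim\omega\sum_{i>\ell}2^{-(i-\ell)/10}\xi_i .$$

Since $\sum_\ell\|X_\ell x\|^2\lesssim\|x\|^2$, Young's convolution inequality shows that, for small $\omega$,

$$\sum_{\ell\ge0}\xi_\ell^2\lesssim\|x\|^2,\qquad\sum_{\ell\ge0}\|X_\ell(x^{\ell+1}-x)\|^2\lesssim\omega^2\|x\|^2 . \tag{24}$$

For small $\omega$ we also have $\|I-\omega T_\ell\|\le1$. By (21) and (23),

$$\|x^\ell\|^2\le\|x^{\ell+1}\|^2+2\omega\operatorname{Re}(Y_\ell x^{\ell+1},x^{\ell+1})+O(\omega^2\xi_\ell^2).$$

Sum over $\ell\ge1$, replace $x^{\ell+1}$ by $x$ using (23) and (24), and apply (22). This gives

$$\|E'x\|^2\le\|x\|^2-2\omega\sum_{\ell\ge1}\big(|v|_{M_\ell}^2-|W_\ell^*v|_{N_\ell}^2\big)+O\big(\omega\|q\|\|x\|+\omega^2\|x\|^2\big).$$

Let $\mu^2=\sum_{\ell\ge0}|v|_{M_\ell}^2$. Lemma 2(c) gives $\mu\gtrsim\|u\|$, and $|v|_{M_j}\lesssim\|u\|_{[a]}$ for $j\le\ell_0$. By Lemma 6 and Young's convolution inequality,

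$$\Big(\sum_\ell|W_\ell^*v|_{N_\ell}^2\Big)^{1/2}\le\bar\kappa\mu+O(\|u\|_{[a]}).$$

Put $\Delta(x)=\|q\|^2+\|u\|_{[a]}^2$. Since $\bar\kappa<1$, we conclude that, for small $\omega$,

$$\|E'x\|^2\le(1-c\omega)\|x\|^2+O(\omega\Delta(x)). \tag{25}$$

*Step 3: the finest level.* The step $\mathcal S_0$ acts on each frequency separately. On a mode $\theta$, put $\sigma=|\theta|^{2a}$. There $M_0\simeq\sigma I$, $W_0=O(\sigma)$ and $Y_0=O(\sigma)$. Condition (5) and $f_C>0$ give $\|I-\omega_0T_0\|\le1-c$. By (21) and (22), $\Delta(\mathcal S_0x)\lesssim\Delta(x)$ and

$$\|\mathcal S_0x\|^2\le\|x\|^2-c(\|q\|^2+\sigma\|u\|^2)+O(\sigma\|q\|\|x\|+\sigma^2\|x\|^2).$$

For $|\theta|\le\theta_*$, with $\theta_*$ small and fixed, the last term is absorbed.

For $|\theta|>\theta_*$ we use the smoothing condition underlying Notay's analysis [10]. Let $\mathcal D=\operatorname{diag}(D_A,D_{\hat C_0})$. The Jacobi matrix $I-\omega_0\mathcal D^{-1}\hat{\mathcal A}_0$ is a strict contraction in the $\mathcal D$-norm exactly when $\omega_0\mathcal D^{-1}<\hat{\mathcal A}_0^{-1}+\hat{\mathcal A}_0^{-H}$. Block inversion gives

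$$\hat{\mathcal A}_0^{-1}+\hat{\mathcal A}_0^{-H}=2\operatorname{diag}\big(A^{-1}-G_0S^{-1}G_0^H,\ S^{-1}\big).$$

Since $\|Z\|\le1$,

$$A^{-1}-G_0S^{-1}G_0^H\ge A^{-1}-F_0A^{-1}F_0^H\ge\alpha_0(2-\alpha_0\lambda_0)D_A^{-1}.$$

These identities hold for the symbols at every $\theta\ne0$. So (5) gives a strict contraction, which is uniform on $|\theta|\ge\theta_*$ by compactness.

Define an equivalent norm $\|\cdot\|_\sharp$ frequency by frequency. For $|\theta|\le\theta_*$ it equals $\|\cdot\|$. For $|\theta|>\theta_*$ it is the $\mathcal D$-norm of $\mathcal U_0^{-1}(u,p)$. Then

$$\|\mathcal S_0x\|_\sharp^2\le\|x\|_\sharp^2-c\Delta(x). \tag{26}$$

*Step 4: conclusion.* The two norms differ only on the part $x_{\rm hi}$ of $x$ with frequencies $|\theta|>\theta_*$, and $\|x_{\rm hi}\|^2\lesssim\Delta(x)$. Lemma 2(b) gives $\|y_{\rm hi}\|\lesssim\|y\|_{[1/4]}\lesssim\|X_0y\|$. The term $\ell=0$ of (24) therefore yields $\|(E'x-x)_{\rm hi}\|\lesssim\omega\|x\|$.

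Passing to $\|\cdot\|_\sharp$ in (25) thus adds an error $O(\omega\Delta(x)^{1/2}\|x\|+\omega^2\|x\|^2)$. This can be absorbed, so (25) also holds in $\|\cdot\|_\sharp$. Combining it with (26) and $\Delta(\mathcal S_0x)\lesssim\Delta(x)$, we get, for small $\omega$,

$$\|E'\mathcal S_0x\|_\sharp^2\le(1-c\omega)\big(\|x\|_\sharp^2-c\Delta(x)\big)+O(\omega\Delta(x))\le(1-c\omega)\|x\|_\sharp^2 .$$

Finally, $E_V^k=\mathcal S_0(E'\mathcal S_0)^{k-1}E'$, and both $\mathcal S_0$ and $E'$ are uniformly bounded. ∎

### 6.1. Example: 1D elasticity problem

The main experiments of [2] use (19) with $\varrho=1/2$, linear interpolation and $\alpha_\ell=1/2$.

**Corollary 1.** *Consider (19) with $\varrho\ge1/2$, $\varphi_A=\varphi_C=\varphi=(1+\cos\theta)/2$ and $\alpha_\ell=1/2$. Then (20) holds. Hence the one-parameter V-cycle converges uniformly in $L$ for every $\omega_0\in(0,1)$ and every sufficiently small common value $\omega$ on the coarse levels.*

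*Proof.* Write $y=\cos\theta$ and $t=2-2y$. A Galerkin product maps a symbol $f$ to $\Psi f$, where

$$(\Psi f)(2\theta)=(\varphi^2f)(\theta)+(\varphi^2f)(\theta+\pi).$$

Direct calculation gives $\Psi t=t/4$, $\Psi t^2=t^2/8$ and $\Psi f_C=f_C$. Thus $D_{A_j}=2\cdot4^{-j}$ and $1-\alpha_jf_{A_j}/D_{A_j}=\varphi$. The polynomials $b_j=2^jf_{B_j}$ therefore satisfy

$$b_{j+1}(2\theta)=2\big[(\varphi^3b_j)(\theta)+(\varphi^3b_j)(\theta+\pi)\big].$$

By induction, using $\varphi^3\le\varphi^2$ for the real part,

$$|\operatorname{Re}b_j|\le2^{-j}(1-y),\qquad\operatorname{Im}b_j=-\big(1-\eta_j(1-y)\big)\sin\theta,$$

where $\eta_0=0$ and $\eta_{j+1}=(1+2\eta_j)/8$. Since $0\le\eta_j\le1/6$,

$$\frac{(5+y)^2}{36}\sin^2\theta\le|b_j|^2\le\sin^2\theta+4^{-j-1}t^2 . \tag{27}$$

By definition,

$$\kappa_{j,j+i}^2=\frac{\|\Psi^i|b_j|^2\|_\infty}{8D_{\hat C_{j+i}}}.$$

We have $\Psi^i\sin^2\theta=4^{-i}t-8^{-i}t^2/4$. Its maximum is $1$, $1/2$ and $3/16$ for $i=0,1,2$, and at most $4^{1-i}$ in general. So (27) gives

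$$\sum_i\sup_{j\ge\ell_0}\|\Psi^i|b_j|^2\|_\infty^{1/2}\le1+\frac1{\sqrt2}+\frac{\sqrt3}4+\frac12+O(2^{-\ell_0})<2.65$$

for large $\ell_0$.

For the denominator, (3) gives

$$f_{\hat C_\ell}=f_C+\tfrac14\sum_{j\le\ell}\Psi^{\ell-j}\big(|b_j|^2(1+\varphi)\big).$$

The mean of $\Psi f$ equals the mean of $2\varphi^2f$. For $\ell\ge1$, keep only the terms $j=\ell-1$ and $j=\ell$, and use (27):

$$D_{\hat C_\ell}\ge\frac{4\varrho}3+\frac1{2\pi}\int_{-\pi}^{\pi}\frac{(5+y)^2(3+y)(3+2y+y^2)}{576}\sin^2\theta\,d\theta=\frac{4\varrho}3+\frac{2263}{9216}>0.91 .$$

Hence $\bar\kappa<2.65/\sqrt{7.28}<1$.

On level $0$ we have $D_{\hat C_0}=\frac43\varrho+\frac58$ and $\sup f_S=1+2\varrho$. Their ratio exceeds $1/2$, so (5) reads $\omega_0<1$. ∎

For $0<\varrho<1/2$, Lemma 6 and Theorem 3 give uniform convergence with a sufficiently small constant $\alpha_\ell=\alpha$, any $\omega_0$ satisfying (5), and sufficiently small $\omega$.

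## 7. Conclusions and future work

Under (H1)–(H3), one point Jacobi step per visit of a level is enough for uniform convergence of both the W-cycle and the V-cycle, provided the pressure is damped as in Theorem 2. This includes periodic Stokes systems in any dimension. Proposition 1 shows that the parameter range of the two-grid theorem cannot simply be carried over to the W-cycle. When $f_C$ is positive definite and (20) holds, the original one-parameter V-cycle converges uniformly for small coarse-level parameters.

We have not computed the thresholds $\tau_*$ and $\omega_*$. In particular, our results do not establish convergence for the coarse-level value $\omega_\ell=1/2$ used in the experiments of [2]. Toeplitz blocks, and exact solves on a coarsest grid with more than one point, are also not covered.

## Appendix. Proof of Lemma 2

Let $\varphi$ be the prolongation symbol and $\Phi_\ell(\theta)=\prod_{j<\ell}\varphi(2^j\theta)$. The operator $\mathbf P_\ell$ maps the mode of frequency $\xi$ to the combination of the modes

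$$\theta_k=2^{-\ell}(\xi+2\pi k)\in(-\pi,\pi]^d,\qquad k\in\mathbb Z^d,$$

with coefficients $\Phi_\ell(\theta_k)$. By (H2),

$$|\Phi_\ell(\theta_k)|=\prod_i\left|\frac{\sin(\xi_i/2)}{2^\ell\sin(\theta_{k,i}/2)}\right|^m .$$

The modulus of the $i$-th quotient lies in $[2/\pi,1]$ if $k_i=0$, and is at most $|\xi_i|/(2|k_i|)$ otherwise. Hence

$$|\Phi_\ell(\theta_0)|\simeq1,\qquad\sum_{k\ne0}|\xi+2\pi k|^{2t}|\Phi_\ell(\theta_k)|^2\lesssim|\xi|^{2m}\quad(t<m-\tfrac12). \tag{28}$$

(a) The first claim follows from (28) and $|\xi|^{2m}\lesssim|\xi|^{2t}$. The second follows from the first, because $\|y\|_{(t)}\lesssim\|y\|_{(t')}$ for $t'\le t$. By duality we also obtain

$$\|\mathbf P_\ell^HHv\|_{(t-b)}\lesssim2^{-\ell(b-t)}\|Hv\|_{(t-b)}\simeq2^{-\ell(b-t)}\|v\|_{[t]}\qquad(t>-\bar t). \tag{29}$$

(b) Let $0\le t\le m-b$. Given $v$, define $y$ by $\hat y(\xi)=\hat v(\theta_0)/\Phi_\ell(\theta_0)$. Then $v-\mathbf P_\ell y$ contains only frequencies with $k\ne0$, and these satisfy $|\theta_k|\ge2^{-\ell}\pi$. By (28),

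$$\|v-\mathbf P_\ell y\|^2\lesssim4^{\ell t}\|v\|_{[t]}^2+4^{-\ell b}\sum_\xi|\xi|^{2m}|\hat v(\theta_0)|^2\lesssim4^{\ell t}\|v\|_{[t]}^2 .$$

Since $\Theta_kv\perp V_{k+1}$, it follows that $|(\Theta_kv,v')|\lesssim2^{kt}\|\Theta_kv\|\|v'\|_{[t]}$ for every $v'$. This is the first inequality of (b) for nonpositive exponents. For positive exponents it is contained in (a). The second inequality is the dual of the first.

(c) We have $|v|_{T_\ell}\simeq2^{\ell b}\|\mathbf P_\ell^HHv\|_{(0)}$. For $t\le b$, the upper bound follows from $\|\cdot\|_{(0)}\lesssim\|\cdot\|_{(t-b)}$ and (29).

For the lower bound, write $\Theta_\ell v=\mathbf P_\ell y$. Since $m\ge2b$, parts (a) and (b) give $\|y\|_{(0)}\simeq\|\Theta_\ell v\|_{[-b]}\lesssim2^{\ell b}\|\Theta_\ell v\|$. Therefore

$$\|\Theta_\ell v\|^2=y^H\mathbf P_\ell^HHv\lesssim\|\Theta_\ell v\|\,|v|_{T_\ell}.$$

(d) By (a), $b\ge0$ and (29),

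$$\|T_\ell v\|_{[t]}\simeq2^{\ell(b-t)}\|\mathbf P_\ell^HHv\|_{(b+t)}\lesssim2^{\ell(b-t)}\|\mathbf P_\ell^HHv\|_{(t-b)}\lesssim\|v\|_{[t]} .\qquad∎$$
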